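# Minimax Uniform Rates in Varying Coefficient Models for Sparse Longitudinal Data with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the minimax rate, in the supremum norm, for the coefficient functions of a varying coefficient model whose predictors are measured at a few random visits, with independent errors of unknown, time-constant covariance. The residual need only be uncorrelated with the current predictor values. Let the coefficients have Hölder smoothness $s>0$, and let the predictor and residual processes have mean-square smoothness $a>0$ and $b\ge0$, all three indices being known. Under bounded fourth moments, a nondegenerate design, and possibly heteroscedastic response errors, the rate is $(\log n/n)^{s/(2s+1)}+n^{-\kappa}$, where $\kappa=\kappa(s,a,b)$ is explicit and has four regimes. With at least two error-prone predictors, it is also the minimax rate for homoscedastic response errors. The result determines exactly when the error-free rate is attainable. For twice differentiable coefficient, mean, and covariance functions it gives $(\log n/n)^{2/5}$, compared with the bounds $n^{-1/4}$ and $(\log n/n)^{1/3}$ available for covariance smoothing.

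**Key words and phrases:** Functional data analysis, measurement error, minimax rate, phase transition, sparse design, uniform convergence.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani (1993)) let the effect of a predictor change with time. For longitudinal data with exactly observed predictors, they can be fitted by local polynomials or splines at the rates of univariate nonparametric regression (Hoover et al. (1998); Huang, Wu, and Zhou (2004)). Measurement error biases these fits. If its covariance is known, the bias can be removed by correcting the local normal equations (You, Zhou, and Chen (2006)).

The problem is harder when the error covariance is unknown and each subject is seen only a few times. Şentürk and Müller (2010) and Şentürk and Nguyen (2011) expressed the coefficients through the diagonals of covariance surfaces, which they smoothed as in Yao, Müller, and Wang (2005). Theorem 1 of Şentürk and Nguyen (2011) bounds the uniform error by $O_p(n^{-1/2}h^{-2})$ for bandwidths with $nh^8$ bounded, hence by $O_p(n^{-1/4})$ at best. For twice differentiable surfaces, the later results of Li and Hsing (2010) and Zhang and Wang (2016) improve the surface error, and with it the plug-in error, to $(\log n/n)^{1/3}$. The calibration method of Chang, Li, and Li (2023) also rests on surface smoothing, and Yan and Yao (2026) showed that a two-dimensional $L^2$ rate is optimal for the surface over general bivariate classes. Measurements from other visits could instead serve as instruments (Griliches and Hausman (1986)). That requires the residual to be uncorrelated with the predictors at other times, which a varying coefficient model does not imply (cf. Pepe and Anderson (1994)). To our knowledge, the optimal rate for the coefficients has not been determined.

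In this paper we determine it for all smoothness indices of the coefficients, the predictors, and the residual. We assume bounded fourth moments and a nondegenerate random design, treat the indices as known, and allow the response error variance to vary in time. Under constant response error variance the rate remains optimal, except possibly in one case with a single error-prone predictor, described in Section 4. In the twice differentiable setting the rate is $(\log n/n)^{2/5}$, which is optimal even without measurement error (Stone (1982)). That case needs only the first step of our procedure, which combines the correction of You, Zhou, and Chen (2006) with the idea, found in Li and Hsing (2010), of estimating the error variance by averaging along the diagonal. The main contribution concerns rougher predictors. There the smoothness of the *residual* enters the rate, and the coefficients can be estimated polynomially faster than the error covariance itself.

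Section 2 describes the model and the estimator and gives the upper bound. Section 3 gives the matching lower bound and its consequences, and Section 4 contains concluding remarks. Details of the estimator, the assumptions, and the proofs are in the Appendix.

## 2. Estimation of the Varying Coefficient Functions

### 2.1. Sparse design and model

Let $X(t)\in\mathbb R^p$, $t\in[0,1]$, be the time-dependent predictors and $Z\in\mathbb R^q$ the time-invariant ones, with $p\ge1$ and $q\ge0$ fixed. Put $d=1+p+q$, $D(t)=(1,X(t)^{\rm T},Z^{\rm T})^{\rm T}$, and $\theta=(\beta_0,\beta_1,\dots,\beta_p,\alpha_1,\dots,\alpha_q)^{\rm T}$. The model is
$$Y(t)=D(t)^{\rm T}\theta(t)+U(t),\qquad E\{U(t)D(t)\}=0. \tag{2.1}$$
It holds if $E\{Y(t)\mid X(t),Z\}=D(t)^{\rm T}\theta(t)$, as assumed by Şentürk and Nguyen (2011). The residual $U(t)$ may be correlated with $X(u)$ for $u\ne t$.

We observe $n$ i.i.d. subjects and suppress the subject index.

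**(SD)** A subject has $N$ visits, at i.i.d. times $T_1,\dots,T_N$ with density $f$. At visit $j$ we record $T_j$,
$$W_j=D(T_j)+e_j,\qquad Y_j=Y(T_j)+\sigma(T_j)\epsilon_j,$$
where $e_j=(0,\varepsilon_j^{\rm T},0^{\rm T})^{\rm T}$. The $\varepsilon_j\in\mathbb R^p$ are i.i.d. with mean zero, and the $\epsilon_j$ are i.i.d. with mean zero and variance one. The variable $N$, the sequences $(T_j)$, $(\varepsilon_j)$, $(\epsilon_j)$, and the triple $(X,Z,U)$ are mutually independent.

The density $f$, the function $\sigma$, and the matrix $\Sigma=E(e_je_j^{\rm T})$ are unknown. The design of Şentürk and Nguyen (2011) has $\sigma$ constant and $\Sigma$ diagonal.

Write $|\cdot|$ for the Euclidean or Frobenius norm. For a map $F$ from $[0,1]$ to a Hilbert space, let $\|F\|_0=\sup_t\|F(t)\|$. For $r>0$ and $r'=\lceil r\rceil-1$, let
$$\|F\|_r=\max_{k\le r'}\|F^{(k)}\|_0+\sup_{t\neq u}\frac{\|F^{(r')}(t)-F^{(r')}(u)\|}{|t-u|^{r-r'}}.$$
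Processes are regarded as maps into $L^2$ of the probability space. We suppose that $\|\theta\|_s$, $\|D\|_a$, and $\|U\|_b$ are bounded. For example, a Brownian predictor has $a=1/2$, and $b=0$ places no smoothness restriction on $U$. Define
$$\rho_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+1)},\qquad \kappa_0=\frac{2a}{4a+1},\qquad \delta_n=n^{-\kappa_0}.$$

### 2.2. Corrected local polynomial smoothing

Let $M(t)=E\{D(t)D(t)^{\rm T}\}$. Given $T_1=t$, the means of $W_1W_1^{\rm T}$ and $W_1Y_1$ are $M(t)+\Sigma$ and $M(t)\theta(t)$. For a $d\times d$ matrix $S$, let $\hat\theta_S$ be the local polynomial fit in which $W_1W_1^{\rm T}$ is replaced by $W_1W_1^{\rm T}-S$; the explicit form is (A.1). For $S$ near $\Sigma$, Lemma 2 shows that its uniform error is of order at most
$$\rho_n+\sup_t|(S-\Sigma)\theta(t)|.$$
Thus it suffices to estimate $\Sigma$ well in the directions $\theta(t)$.

### 2.3. The estimation procedure

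We use the first two visits of the subjects with $N\ge2$, and split these subjects into a fixed number of equal folds. One fold is used for the map $S\mapsto\hat\theta_S$. Step 1, and each pass through Step 3, uses two fresh folds: one for the kernels $\widehat Q,\hat w,\widehat\Lambda$, and one for the average $\mathbb E_n$. The kernels and tuning constants are defined in Appendix A.1.

1. ***Pilot.*** Put
$$S_0=\mathbb E_n\{W_1W_1^{\rm T}-\widehat Q^m_{k_0}(T_1,T_2)W_1W_2^{\rm T}\}.$$
If $b\le a$ or $2a\ge s$, return $\hat\theta=\hat\theta_{S_0}$. Otherwise carry out Steps 2–4 for $\iota=1,\dots,K$, and return $\hat\theta=\hat\theta_{S_K}$.

2. ***Anchor points.*** Write $S=S_{\iota-1}$ and $\vartheta=\hat\theta_S$. Let $d'\le d$ be the dimension of the span of the values of $\vartheta$ on a finite grid $\mathcal G$. Choose $x_1,\dots,x_{d'}\in\mathcal G$ to maximize the volume spanned by $\vartheta(x_1),\dots,\vartheta(x_{d'})$.

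3. ***Residual cross-products.*** With $R=Y_1-W_1^{\rm T}\vartheta(T_1)$, estimate $\Sigma\vartheta(x)$ at each anchor $x$ by
$$\hat y(x)=S\vartheta(x)-\mathbb E_n\big[\hat w_J(T_1)\{RW_1+S\vartheta(T_1)\}-\widehat\Lambda(T_1,T_2)RW_2\big]. \tag{2.2}$$

4. ***Update.*** Let $S_\iota$ minimize, over all $d\times d$ matrices $B$,
$$\delta_n^{-2}|B-S|^2+\eta_\iota^{-2}\sum_{k\le d'}|B\vartheta(x_k)-\hat y(x_k)|^2. \tag{2.3}$$

**Remark 1.** Pairs of visits at lag $h$ give the pilot a bias of order $h^{2a}$. In Step 3 one factor is replaced by a residual, and the leading bias becomes $h^{a+b}$. A pointwise bound at the anchors controls $(S_\iota-\Sigma)\theta(t)$ for all $t$, so this step costs no logarithmic factor.

**Remark 2.** Several devices are borrowed. Biases that are products of two approximation errors go back to Bickel and Ritov (1988) and Robins et al. (2008). The kernel $\Lambda$ combines resolutions in the manner of sparse grids (Bungartz and Griebel (2004)). The anchors form a barycentric spanner (Awerbuch and Kleinberg (2008)). The fit $\hat\theta_S$ uses medians of means (Nemirovsky and Yudin (1983)).

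### 2.4. Uniform rate of convergence

Put $\kappa=\kappa_0$ if $b\le a$. If $b>a$, put $\kappa=\max(\kappa_1,\kappa_2,\kappa_3)$, where
$$\kappa_1=\frac{s+\kappa_0}{2s+1+s/(a+b)},\qquad \kappa_2=\frac{bs+(b-a)\kappa_0}{2bs+s+b-a},\qquad \kappa_3=\frac{b^2}{2b^2+2b-a}.$$
The two definitions agree at $b=a$, and $\kappa>\kappa_0$ when $b>a$.

Let $\mathcal P=\mathcal P(s,a,b,L)$ be the class of models satisfying (2.1), (SD), and Assumptions (A1)–(A3) of the Appendix. These require $f$ to be bounded above and below, $P(N\ge2)$ and the eigenvalues of $M(t)$ to be bounded below, and the fourth moments and the three Hölder norms to be bounded.

**Theorem 1.** *Let $s,a>0$ and $b\ge0$, and put*
$$\tau_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}+n^{-\kappa}.$$
*The estimator $\hat\theta$, tuned with $s,a,b,L$, satisfies*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\Big\{\sup_{t\in[0,1]}|\hat\theta(t)-\theta(t)|>C\tau_n\Big\}=0.$$

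Suppose that $\theta$ and the mean and covariance functions of $X$ are twice continuously differentiable. Then $E|X(t)-X(u)|^2\le C|t-u|^2$. So one may take $(s,a,b)=(2,1,0)$, which gives $\tau_n\asymp(\log n/n)^{2/5}$. No smoothness of $f$, $\sigma$, or $U$ is needed.

## 3. Minimax Optimality

No estimator improves on $\tau_n$, even for Gaussian data and a known design.

**Theorem 2.** *Let $s,a>0$, $b\ge0$, and $L\ge L_0(p,q)$. Fix a density $f$ and a law of $N$ that satisfy (A1), with $EN^2<\infty$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\tilde\beta_1}\sup_P P\Big\{\sup_{t\in[0,1]}|\tilde\beta_1(t)-\beta_1(t)|\ge c\tau_n\Big\}\ge\frac14.$$
*The infimum is over all estimators. The supremum is over the members of $\mathcal P$ with this design, Gaussian processes and errors, and diagonal $\Sigma$. If $p\ge2$, or $b\le a$, or $\kappa\ge s/(2s+1)$, it may be restricted further to constant $\sigma$.*

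Solving $\kappa\ge s/(2s+1)$ shows exactly when the measurement error has no effect on the rate.

**Corollary 1.** *For $L\ge L_0(p,q)$, the error-free rate $\rho_n$ is attainable over $\mathcal P$ if and only if either $2a\ge s$, or $b>a$ and at least one of the following holds:*
$$(2s+1)\kappa_0(a+b)\ge s^2,\qquad (2s+1)\kappa_0(b-a)\ge s(s-a),\qquad b^2\ge s(2b-a).$$

In particular, $b\ge2s$ suffices for every $a>0$. Table 1 shows that each of the four exponents can determine the rate.

Table 1. Minimax rates over $\mathcal P$ for $s=2$.

| $a$ | $b$ | Rate | Governed by |
|---|---|---|---|
| $\ge1$ | any | $(\log n/n)^{2/5}$ | $\rho_n$ |
| $1/2$ | $\le1/2$ | $n^{-1/3}$ | $\kappa_0$ |
| $1/2$ | $1$ | $n^{-7/19}$ | $\kappa_1$ |
| $1/2$ | $\ge19/10$ | $(\log n/n)^{2/5}$ | $\rho_n$ |
| $1/10$ | $63/20$ | $n^{-943/2471}$ | $\kappa_2$ |
| $1/10$ | $7/2$ | $n^{-245/628}$ | $\kappa_3$ |

The proof of Theorem 2 uses two models that cannot be reliably distinguished and whose matrices $\Sigma$ differ by a multiple of $\delta_n$. Hence $\Sigma$ cannot be estimated faster than $\delta_n$ over $\mathcal P$. When $b>a$ and $2a<s$, the rate $\tau_n$ for the coefficients is polynomially faster than this.

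## 4. Discussion

Theorems 1 and 2 give the minimax uniform rate over $\mathcal P$, including the logarithmic factor. For $p\ge2$ they also give it for the i.i.d. error design of Şentürk and Nguyen (2011). One case is left open for constant $\sigma$: that in which $p=1$, $b>a$, and $\kappa<s/(2s+1)$ hold together. Theorem 1 applies there, but our lower bound uses a nonconstant $\sigma$.

The upper bound concerns a new estimator, not the covariance plug-in estimator. It assumes that the response and predictors are recorded at the same visits. The procedure splits the sample and uses the smoothness indices; adaptation and finite sample performance are not studied here.

## Appendix

Throughout, $C$ denotes constants that do not depend on $n$ or on $P\in\mathcal P$, and $O_p$ statements are uniform over $\mathcal P$. We write $\delta=\delta_n$.

### A.1. Details of the estimator

**Projection kernels.** Let $m=\lceil\max(s,a,b)\rceil$. The *cells of level $j$* are the $2^j$ dyadic intervals of length $2^{-j}$ that partition $[0,1]$. For a degree $r\in\{m,2m,3m\}$, let $\phi$ be the vector of orthonormal Legendre polynomials of degree at most $r$ on $[0,1]$. For a cell $I$, put $\phi_I(t)=\phi\{(t-\inf I)/|I|\}$ on $I$ and $\phi_I=0$ elsewhere. The eigenvalues of $\Gamma_I=|I|^{-1}E\{\phi_I(T_1)\phi_I(T_1)^{\rm T}\}$ lie in $[L^{-1},L]$. The kernel
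$$Q_j^r(t,u)=\sum_{I\text{ of level }j}|I|^{-1}\phi_I(t)^{\rm T}\Gamma_I^{-1}\phi_I(u)$$
defines the orthogonal projection $P_j^rF(t)=\int Q_j^r(t,u)F(u)f(u)\,du$ of $L^2(f)$ onto piecewise polynomials. To obtain $\widehat Q^r_j$, replace $\Gamma_I$ by its sample version, with all eigenvalues below $L^{-1}$ raised to $L^{-1}$.

**The corrected fit.** Take $r=m$ and a level whose cells have length $|I|\asymp(\log n/n)^{1/(2s+1)}$. Put $\Phi_I=\phi_I\otimes\mathrm{Id}_d$ and
$$V_I=|I|^{-1}E\{\Phi_I(T_1)W_1W_1^{\rm T}\Phi_I(T_1)^{\rm T}\},\qquad C_I=|I|^{-1}E\{\Phi_I(T_1)W_1Y_1\}.$$
Estimate each entry of $\Gamma_I,V_I,C_I$ by the median of its sample means over $\lceil16\log n\rceil$ equal disjoint blocks, giving $\widetilde\Gamma_I,\widetilde V_I,\widetilde C_I$. For $t\in I$, let $\hat\theta_S(t)$ be the projection of
$$\Phi_I(t)^{\rm T}(\widetilde V_I-\widetilde\Gamma_I\otimes S)^{-1}\widetilde C_I \tag{A.1}$$
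onto the ball of radius $L$ about zero. Set $\hat\theta_S(t)=0$ if the matrix is singular. In Step 1, take $k_0=\lceil(\log_2n)/(4a+1)\rceil$.

**Scales.** For $b\ge a$ and $0<\eta\le\delta$, define
$$\ell_0=(\eta/\delta)^{1/s},\qquad \ell=\max(\ell_0,\eta^{1/b}),\qquad h=\max\{\eta^{1/(a+b)},(\eta/\ell^a)^{1/b}\}. \tag{A.2}$$

**Tuning of Steps 2–4.** Here $b>a$ and $2a<s$. Take $\eta=\max\{n^{-s/(2s+1)},n^{-\kappa}\}\le\delta$, and put
$$J=\lceil\log_2\ell_0^{-1}\rceil,\quad J_1=\lceil\log_2\ell^{-1}\rceil\le J,\quad k_1=\lceil\log_2h^{-1}\rceil,\quad k_2=\lceil\log_2\delta^{-1/s}\rceil.$$
Let $\lambda=(a+b)/(2b)$, so that $a/b<\lambda<1$, and let $k(j)=k_1+\lfloor\lambda(J_1-j)\rfloor$. Let $J_0$ be the largest $j\in\{0,\dots,J_1\}$ with $k(j)\ge j$. For a point $x$, put $w_j=Q_j^{2m}(x,\cdot)$, $v_j=w_j-w_{j-1}$, and
$$\begin{aligned}\Lambda(t,u)={}&w_{J_0}(t)Q^{3m}_{k(J_0)}(t,u)+\sum_{j=J_0+1}^{J_1}\{v_j(t)+v_j(u)\}Q^m_{k(j)}(t,u)\\&+\{w_J(t)-w_{J_1}(t)\}w_{k_2}(u).\end{aligned} \tag{A.3}$$
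Replacing every $Q$ by $\widehat Q$ gives $\hat w_j$ and $\widehat\Lambda$. Finally, put
$$\nu=\kappa_0\min\Big\{\frac{a(b-a)}{b^2},\frac{\min(a,1)}b,\frac as\Big\},\qquad K=\lceil1/\nu\rceil,\qquad \eta_\iota=\rho_n+\eta+n^{-(\iota+1)\nu}.$$
Note that $\delta\le n^{-\nu}$. Let $\mathcal G$ be any finite grid of mesh at most $n^{-1/\min(s,1)}$.

### A.2. Assumptions and proofs

The processes are jointly measurable, and the following hold for a constant $L$.

**(A1)** $L^{-1}\le f\le L$ on $[0,1]$, and $P(N\ge2)\ge L^{-1}$.

**(A2)** For all $t$, the smallest eigenvalue of $M(t)$ is at least $L^{-1}$, and $E|D(t)|^4$, $EU(t)^4$, $E|\varepsilon_1|^4$, and $\sigma(t)^4E\epsilon_1^4$ are at most $L$.

**(A3)** $\|\theta\|_s\le L$, $\|D\|_a\le L$, and $\|U\|_b\le L$.

With probability tending to one, at least $n/(2L)$ subjects have $N\ge2$. In proving Theorem 1 we condition on the numbers of visits and work on this event. The folds are then independent i.i.d. samples of size of order $n$.

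We record some properties of the kernels, for all three degrees. Both $Q_j(t,u)$ and $\widehat Q_j(t,u)$ vanish unless $t$ and $u$ share a cell of level $j$. The entries of the sample version of $\Gamma_I$ have variance at most $C/(n|I|)$. Raising its eigenvalues is a Frobenius projection onto a convex set that contains $\Gamma_I$. Hence
$$|Q_j|+|\widehat Q_j|\le C2^j,\qquad E|\widehat Q_j(t,u)-Q_j(t,u)|\le C2^j(2^j/n)^{1/2}. \tag{A.4}$$
The first bound and Taylor's theorem give
$$\|P_jF\|_0\le C\|F\|_0,\qquad \|F-P_jF\|_0\le C2^{-jr}\|F\|_r\quad(r\in\{s,a,b\}). \tag{A.5}$$

**Lemma 1.** *The scales (A.2) satisfy $h^b\min(h,\ell)^a=\eta$ and $h\le\eta^{(b-a)/b^2}$. The quantity $n\eta^2\ell h$ increases with $\eta$ and equals one at $\eta=n^{-\kappa}$.*

**Proof.** If $\ell\ge\eta^{1/(a+b)}$, then $h=\eta^{1/(a+b)}\le\ell$. Otherwise $h=(\eta/\ell^a)^{1/b}>\ell$. This gives the identity. The bound on $h$ follows from $\ell\ge\eta^{1/b}$ and $1/(a+b)\ge(b-a)/b^2$. The last inequality also shows that
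$$\ell h=\max\{\ell_0\eta^{1/(a+b)},\ \ell_0^{1-a/b}\eta^{1/b},\ \eta^{(2b-a)/b^2}\}.$$
Multiplied by $n\eta^2$, the three terms are increasing powers of $\eta$. They equal one at $\eta=n^{-\kappa_1}$, $n^{-\kappa_2}$, and $n^{-\kappa_3}$, respectively. ∎

**Lemma 2.** *There is $c_0>0$ such that, with probability tending to one, simultaneously for all $S$ with $|S-\Sigma|\le c_0$,*
$$\|\hat\theta_S-\theta\|_0\le C\{\rho_n+\|(S-\Sigma)\theta\|_0\}.$$
*Moreover, $|S_0-\Sigma|=O_p(\delta)$.*

**Proof.** By (A2), each variable averaged in $\widetilde\Gamma_I,\widetilde V_I,\widetilde C_I$ has variance at most $C/|I|$. By Chebyshev's inequality, a block mean is within $C\{\log n/(n|I|)\}^{1/2}\le C\rho_n$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $n^{-2}$. There are $O(n)$ entries, so with probability tending to one all their errors are $O(\rho_n)$. We work on this event.

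We have $V_I=\bar M_I+\Gamma_I\otimes\Sigma$ and $C_I=|I|^{-1}\int_I\Phi_IM\theta f$, where $\bar M_I=|I|^{-1}\int_I\Phi_IM\Phi_I^{\rm T}f$ has eigenvalues at least $L^{-2}$. So the inverse in (A.1) is bounded when $c_0$ is small and $n$ is large. Let $\pi=\Phi_I^{\rm T}z$ be a Taylor polynomial of $\theta$ on $I$. Then $|z|\le C$, $\sup_I|\theta-\pi|\le C\rho_n$, and
$$\widetilde C_I-(\widetilde V_I-\widetilde\Gamma_I\otimes S)z=|I|^{-1}\int_I\Phi_I\{M(\theta-\pi)+(S-\Sigma)\pi\}f+O(\rho_n).$$
The right side is $O\{\rho_n+\|(S-\Sigma)\theta\|_0\}$. Projection onto the ball does not increase the distance to $\theta(t)$, so the first claim follows.

With the true kernel in place of $\widehat Q^m_{k_0}$, the mean of $S_0$ is
$$\Sigma+\int E\{(D-P^m_{k_0}D)(D-P^m_{k_0}D)^{\rm T}\}f=\Sigma+O(2^{-2ak_0}).$$
By (A.4), estimating the kernel changes the conditional mean by $O_p\{(2^{k_0}/n)^{1/2}\}$, and the conditional variance is $O(2^{k_0}/n)$. Both $2^{-2ak_0}$ and $(2^{k_0}/n)^{1/2}$ are $O(\delta)$. ∎

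Lemmas 3 and 4 concern the case $b>a$, $2a<s$, with the tuning of Steps 2–4. Write $\langle A,D\rangle=E(AD)\in\mathbb R^d$. For a real-valued process $A$, define
$$\mathcal E(A)=\int w_J(t)\langle A(t),D(t)\rangle f(t)\,dt-\iint\Lambda(t,u)\langle A(t),D(u)\rangle f(t)f(u)\,dt\,du.$$

**Lemma 3.** *Uniformly in $x$, $|\mathcal E(U)|\le C\eta$, and $|\mathcal E(A)|\le Cn^{-\nu}\|A\|_0$ for every $A$.*

**Proof.** Write $w_J=w_{J_0}+\sum_{j=J_0+1}^{J_1}v_j+(w_J-w_{J_1})$. Pair each summand with the corresponding term of (A.3). This splits $\mathcal E$ into pieces of three kinds. All the weights have bounded $L^1$ norm.

*The coarse piece.* Let $k=k(J_0)\ge J_0$. The piece equals
$$\int w_{J_0}\langle A,D-P_k^{3m}D\rangle f,$$
which is $O(2^{-ka}\|A\|_0)$ by (A.5). For $A=U$, let $\pi$ be a Taylor polynomial of $U$ on each cell of level $k$. On each such cell $w_{J_0}\pi$ is a polynomial of degree at most $3m$, so it is orthogonal to $D-P_k^{3m}D$. We may therefore replace $U$ by $U-\pi$, and the piece is $O(2^{-k(a+b)})$.

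*The middle pieces.* Let $J_0<j\le J_1$, $k=k(j)\le j-1$, and $P=P_k^m$. The weight $v_j$ is supported on the cell $I$ of level $j-1$ that contains $x$. It satisfies $\int v_j\pi f=0$ for every polynomial $\pi$ of degree at most $2m$. In particular, $\int v_j\langle PA,PD\rangle f=0$. The piece therefore equals
$$\int v_j\{\langle A,D\rangle-\langle A,PD\rangle-\langle PA,D\rangle\}f=\int v_j\langle A-PA,D-PD\rangle f,$$
which is $O(2^{-ka}\|A\|_0)$.

For $A=U$, expand $U$ and $D$ in Taylor polynomials on $I$. This writes $U-PU$ on $I$ as a polynomial of degree at most $m$ and size $O(2^{-kb})$, plus a remainder of size $O(2^{-jb})$. The same holds for $D-PD$, with $a$ in place of $b$. The product of the two polynomials integrates to zero against $v_jf$. Since $j>k$ and $b>a$, what is left is
$$O(2^{-kb-ja}+2^{-jb-ka})=O(2^{-kb-ja}).$$

*Summing these pieces.* For general $A$, the total is at most
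$$C\|A\|_0\sum_j2^{-k(j)a}\le Ch^a\|A\|_0\le Cn^{-\nu}\|A\|_0,$$
by Lemma 1. Now take $A=U$. If $J_0=J_1$, there is only the coarse piece. Then $k_1\ge J_1$, so $2^{-k_1(a+b)}\le h^b\min(h,\ell)^a=\eta$. If $J_0<J_1$, then $k_1<J_1$, so $h>\ell$ and $h^b\ell^a=\eta$. Using $k(J_0)\ge J_0$ for the coarse piece, the total is at most
$$C\sum_{j=J_0}^{J_1}2^{-k(j)b-ja}\le Ch^b\ell^a\sum_{j\le J_1}2^{-(\lambda b-a)(J_1-j)}\le C\eta.$$

*The fine piece.* This is zero unless $J>J_1$, in which case $\ell=\eta^{1/b}$. It equals
$$\int\{w_J(t)-w_{J_1}(t)\}\langle A(t),D(t)-P^{2m}_{k_2}D(x)\rangle f(t)\,dt.$$
The weight is supported within distance $\ell$ of $x$. So the piece is at most $C(\ell^{\min(a,1)}+2^{-k_2a})\|A\|_0\le Cn^{-\nu}\|A\|_0$. For $A=U$, (2.1) reduces it to
$$-\langle P_J^{2m}U(x)-P_{J_1}^{2m}U(x),\,P_{k_2}^{2m}D(x)\rangle=O(2^{-J_1b})=O(\eta).\qquad∎$$

**Lemma 4.** *Fix $x$, a matrix $S$ with $|S-\Sigma|\le1$, and a measurable function $\vartheta$ with $\|\vartheta\|_0\le L$. Put $\Delta=\theta-\vartheta$. Then (2.2) satisfies*
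$$E|\hat y(x)-\Sigma\vartheta(x)|\le C\big\{\eta+n^{-\nu}\|\Delta\|_0+|S-\Sigma|\,(\eta/\delta+\|\Delta\|_0)\big\}.$$

**Proof.** Put $A=U+\Delta^{\rm T}D$, so that $R=A(T_1)+\sigma(T_1)\epsilon_1-e_1^{\rm T}\vartheta(T_1)$. By (SD),
$$E(RW_1\mid T_1=t)=\langle A(t),D(t)\rangle-\Sigma\vartheta(t),\qquad E(RW_2\mid T_1=t,T_2=u)=\langle A(t),D(u)\rangle.$$
With the true kernels, the mean of $\hat y(x)-\Sigma\vartheta(x)$ is thus
$$(S-\Sigma)\{\vartheta(x)-P_J^{2m}\vartheta(x)\}-\mathcal E(U)-\mathcal E(\Delta^{\rm T}D).$$
By (A.5), the expression in braces is $O(2^{-Js}+\|\Delta\|_0)$, and $2^{-Js}\le\eta/\delta$. By Lemma 3, the mean obeys the stated bound.

It remains to show that sampling error and estimation of the kernels contribute $O(\eta)$. Each term of (A.3) is a sum of at most four signed products of two kernels. If these have levels $j$ and $k$, their product is $O(2^{j+k})$ on a set of area $2^{-j-k}$, and zero elsewhere. By (A.4), the estimated product has $L^2$ norm $O(2^{(j+k)/2})$ and expected $L^1$ error $O\{(2^{j+k}/n)^{1/2}\}$. Similarly, $\hat w_J$ has $L^2$ norm $O(2^{J/2})$ and expected $L^1$ error $O\{(2^J/n)^{1/2}\}$.

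Given the visit times, $RW_1$ and $RW_2$ have bounded second moments by (A2). The conditional standard deviation given the kernel fold, and the expected change in the conditional mean, are therefore both at most
$$Cn^{-1/2}\Big\{\sum_{j=J_0}^{J_1}2^{\{j+k(j)\}/2}+2^{(J+k_2)/2}\Big\}.$$
Since $\eta\ge n^{-\kappa}$, Lemma 1 gives $2^{J_1+k_1}\le4/(\ell h)\le4n\eta^2$. Hence $2^{j+k(j)}\le4n\eta^22^{-(1-\lambda)(J_1-j)}$. Since $\eta\ge n^{-s/(2s+1)}$, we also have $2^{J+k_2}\le4\eta^{-1/s}\le4n\eta^2$. The display is thus $O(\eta)$. ∎

**Proof of Theorem 1.** By Lemma 2, $\|\hat\theta_{S_0}-\theta\|_0=O_p(\rho_n+\delta)$. If $b\le a$, then $\delta=n^{-\kappa}$. If $2a\ge s$, then $\delta\le\rho_n$. This proves the theorem in these two cases.

In the remaining case we show by induction that, for $\iota=0,\dots,K$,
$$|S_\iota-\Sigma|=O_p(\delta),\qquad \|\hat\theta_{S_\iota}-\theta\|_0=O_p(\eta_\iota). \tag{A.6}$$
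This holds for $\iota=0$ because $\delta\le n^{-\nu}$. Assume it for $\iota-1$, and write $\vartheta=\hat\theta_{S_{\iota-1}}$. The matrix $S_{\iota-1}$, the function $\vartheta$, and the anchors are independent of the two fresh folds. Lemma 4 and the conditional Markov inequality give
$$\max_{k\le d'}|\hat y(x_k)-\Sigma\vartheta(x_k)|=O_p(\eta+n^{-\nu}\eta_{\iota-1})=O_p(\eta_\iota).$$
So the criterion (2.3) is $O_p(1)$ at $B=\Sigma$, and hence also at its minimizer. It follows that
$$|S_\iota-\Sigma|=O_p(\delta),\qquad \max_{k\le d'}|(S_\iota-\Sigma)\vartheta(x_k)|=O_p(\eta_\iota).$$

By Cramer's rule and the maximality of the volume, every $\vartheta(x)$ with $x\in\mathcal G$ is a linear combination of the $\vartheta(x_k)$ with coefficients in $[-1,1]$. Every $\theta(t)$ is within $C/n+\|\vartheta-\theta\|_0$ of such a $\vartheta(x)$. Therefore
$$\|(S_\iota-\Sigma)\theta\|_0=O_p\{\eta_\iota+\delta(n^{-1}+\eta_{\iota-1})\}=O_p(\eta_\iota),$$
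and Lemma 2 gives (A.6). Since $K$ does not depend on $n$ and $\eta_K\le3\tau_n$, the theorem follows. ∎

**Proof of Theorem 2.** It suffices to prove the bound with $\rho_n$ and with $n^{-\kappa}$ separately. All variables below are centered Gaussian, and the intercept is zero. Predictors that are not mentioned are independent standard normal variables, constant in time, with zero coefficients and, where applicable, standard normal errors. We write $X$ and $\beta$ for the first time-dependent predictor and its coefficient.

Fix $\chi\in C^\infty(\mathbb R)$, supported in $[-1,1]$, with $0\le\chi\le1$, $\chi(0)=1$, and $\sum_{k\in\mathbb Z}\chi(\cdot-k)^2=1$. Let $c\in(0,1)$ be a small constant.

*The term $\rho_n$.* Take $X(t)=\xi\sim N(0,1)$, $U=0$, and standard normal errors. With $g=(\log n/n)^{1/(2s+1)}$, consider
$$\beta^{(k)}(t)=cg^s\chi(t/g-2k+1),\qquad 1\le k\le\lfloor1/(2g)\rfloor.$$
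These models lie in $\mathcal P$ for small $c$, and their coefficients are $c\rho_n$ apart. Even if $\xi$ is revealed, the Kullback–Leibler divergence of each sample law from that with $\beta=0$ is at most $Cc^2ng^{2s+1}=Cc^2\log n$. For small $c$ this is below a quarter of the logarithm of the number of models. By Fano's inequality (Tsybakov (2009, Chap. 2)), for large $n$ every estimator errs by at least $c\rho_n/2$ with probability at least $1/2$ under one of them. These models have constant $\sigma$, so the case $\kappa\ge s/(2s+1)$ is complete.

*The term $n^{-\kappa}$: construction.* We may assume $b\ge a$, because for $b<a$ we have $\|U\|_b\le C\|U\|_a$ and can use the construction for $b=a$. Take $\eta=n^{-\kappa}$ in (A.2), and put $g=\min(h,\ell)$ and $g_0=\delta^{1/(2a)}$. Then
$$h^bg^a=\eta,\qquad \eta^2\ell h=\delta^2g_0=n^{-1}. \tag{A.7}$$
For a scale $z$, let
$$\chi_{z,k}(t)=\chi\{(t-1/2)/z-k\},\qquad H_z(t,u)=\sum_k\chi_{z,k}(t)\chi_{z,k}(u).$$
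Thus $0\le H_z\le1$, $H_z(t,t)=1$, and $H_z(t,u)=0$ for $|t-u|\ge2z$.

Put $\varphi=\chi_{\ell,0}$. If $h\le\ell$, let $\omega_k=\varphi\chi_{g,k}$. If $h>\ell$, let $\omega_0(t)=\psi\{(t-1/2)/h\}$ and $\omega_k=0$ for $k\ne0$. Here $\psi$ is a fixed smooth function that equals one on $[-1,1]$ and is supported in $[-2,2]$. In both cases the $j$th derivatives of the $\omega_k$ are $O(h^{-j})$, and $\Omega(t,u)=\sum_k\omega_k(t)\chi_{g,k}(u)$ satisfies
$$\Omega(t,t)=\varphi(t),\qquad \iint\Omega^2\le C\ell h.$$

Define
$$\mu_1=cg^a,\qquad \mu_2=ch^b,\qquad \delta'=c^2\delta,\qquad B_0=c\eta/\delta,$$
$$\gamma=\frac{B_0\delta'}{1+\mu_1^2+\delta'},\qquad B_1=B_0-\gamma,\qquad \varrho=\frac{\gamma}{\mu_1\mu_2}.$$
Then $c^3\eta/3\le\gamma\le c^3\eta$, $0<\varrho\le c$, and $B_1\delta'=\gamma(1+\mu_1^2)$. Let $\xi,\zeta_k,\zeta_k',\zeta_k''$ be independent standard normal variables.

Model 0 has $\beta=B_0\varphi$, predictor error variance $1+\delta'$, and
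$$X=\xi+\mu_1\sum_k\chi_{g,k}\zeta_k,\qquad U=\mu_2\sum_k\omega_k\zeta_k'.$$
Model 1 has $\beta=B_1\varphi$, predictor error variance $1$, and
$$X=\xi+\mu_1\sum_k\chi_{g,k}\zeta_k+\sqrt{\delta'}\sum_k\chi_{g_0,k}\zeta_k'',\qquad U=\gamma\varphi\xi+\mu_2\sum_k\omega_k\big(\sqrt{1-\varrho^2}\,\zeta_k'-\varrho\zeta_k\big).$$

In Model 1, $E\{U(t)X(t)\}=\gamma\varphi(t)-\mu_1\mu_2\varrho\,\Omega(t,t)=0$. So both models satisfy (2.1) and, being Gaussian, its conditional mean version. At most two terms of each sum are nonzero at any point. By (A.2),
$$\|\beta\|_s\le CB_0\ell^{-s}\le Cc,\qquad \|X\|_a\le1+Cc,\qquad \|U\|_b\le C(\gamma\ell^{-b}+\mu_2h^{-b})\le Cc.$$
Also, the eigenvalues of $M(t)$ are at least one.

*The term $n^{-\kappa}$: comparison.* The covariance functions of $(X,Y)$ in Model 1, minus those in Model 0, are
$$\begin{aligned}
d_{XX}(t,u)&=\delta'H_{g_0}(t,u),\\
d_{YX}(t,u)&=\varphi(t)\{B_1\delta'H_{g_0}(t,u)-\gamma\mu_1^2H_g(t,u)\}-\gamma\Omega(t,u),\\
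d_{YY}(t,u)&=\varphi(t)\varphi(u)\{B_1^2\delta'H_{g_0}(t,u)+(B_1^2-B_0^2)\mu_1^2H_g(t,u)\}\\
&\quad-B_1\gamma\{\varphi(u)\Omega(t,u)+\varphi(t)\Omega(u,t)\}.
\end{aligned}$$
Since $|B_1^2-B_0^2|\le2\gamma$, (A.7) gives
$$\iint(d_{XX}^2+d_{YX}^2+d_{YY}^2)\le C(\delta'^2g_0+\gamma^2\ell h)\le Cc^4/n. \tag{A.8}$$

On the diagonal, $d_{XX}(t,t)=\delta'$ is offset by the predictor error variances. Next, $d_{YX}(t,t)=\varphi(t)\{B_1\delta'-\gamma(1+\mu_1^2)\}=0$. Finally, $|d_{YY}(t,t)|\le1$ for small $c$, and we take
$$\sigma^2(t)=2+\tfrac12d_{YY}(t,t)\ \text{ in Model 0},\qquad \sigma^2(t)=2-\tfrac12d_{YY}(t,t)\ \text{ in Model 1}.$$
Both models then lie in $\mathcal P$ for $L\ge L_0(p,q)$ and small $c$, and a single visit has the same law in both.

Given $N$ and the visit times, a subject's noisy measurements of $(X,Y)$ are centered Gaussian. Their covariance matrices $G_0,G_1$ have eigenvalues at least one and identical diagonal $2\times2$ blocks. The two Kullback–Leibler divergences between these laws add up to
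$$\tfrac12\operatorname{tr}\{G_0^{-1}(G_1-G_0)G_1^{-1}(G_1-G_0)\}\le\tfrac12|G_1-G_0|^2.$$
Average over the design, use (A.8), and sum over subjects. The divergence between the two sample laws is at most $Cc^4E\{N(N-1)\}$, which is below $1/8$ for small $c$. By Pinsker's inequality their total variation distance is at most $1/4$. The two coefficients differ by $\gamma$ at $t=1/2$. Hence every estimator errs by at least $\gamma/2\ge c^3n^{-\kappa}/6$ with probability at least $3/8$ under one of the models.

*Constant $\sigma$.* If $b=a$, then $\eta=\delta$ and $\ell=1$. We may replace $\varphi$ by the constant $1$ without affecting any bound above. Then $d_{YY}(t,t)$, and hence $\sigma$, is constant. This covers $b\le a$.

If $p\ge2$, generate $X_1$ from Model 0 and, independently but at the same visits, $X_2$ from Model 1. Let the observed response be the sum of the two observed responses. For the alternative, interchange the two models. Both resulting models satisfy (2.1), and their response errors are i.i.d. $N(0,4)$. Their coefficients $\beta_1$ differ by $\gamma\varphi$. The data are a function of two conditionally independent copies, so their divergence is at most the sum of the two divergences bounded above. The same conclusion follows. ∎
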